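# A Short Proof of the Wasserstein Bound for Persistent Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theoretical result of IMPaCT, a Wasserstein bound on the temporal shift of messages in a multi-layer graph neural network with Persistent Message Passing (PMP). We work in the probabilistic model of the original analysis. If the law of the initial features depends only on the label, a one-line induction shows that the distance being bounded is zero. Without that assumption, the bound follows from two elementary estimates: one application of the Cauchy–Schwarz inequality, and one subtraction of a function of the label. The proof gives better constants and removes a factor $\sqrt{\log C}$ from the sub-Gaussian bound. Two examples show which readings of the time set the original statement can support.

## 1 Introduction

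In node classification under a chronological split, a model learns from old nodes and is tested on new ones. Old nodes have neighbors on both sides in time, while the newest nodes have no later neighbors. Aggregation can therefore create a distribution shift even when the features have none. PMP, introduced in IMPaCT (Anonymous, n.d.), counters this by doubling the weights of certain edges.

The main guarantee for PMP is Corollary 4.5.1 of that paper, which combines its Theorems 4.3–4.5. For two nodes with the same label, it bounds the Wasserstein distance between their message laws at layer $K$ by

$$
\frac{G^{K-1}}{G^{(1)}\cdots G^{(K-1)}}\;\mathcal O\big(\min\{C^{1/3}V^{1/3},\ \tau\sqrt{\log C}\}\big),\qquad G^{(k)}>1. \tag{1}
$$

Here $G$ is the Lipschitz constant of a layer, and $C$, $V$, $\tau$ bound the size, variance and sub-Gaussian constant of the messages. The original proof takes three auxiliary lemmas and equations (61)–(93). Table 1 shows what replaces each part.

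**Table 1:** The two proofs compared. Numbers in the first column refer to IMPaCT.

| Result | Original proof | This paper |
|---|---|---|
| Theorem 4.3 | Chebyshev, union bound, truncation, optimization of a threshold | Cauchy–Schwarz |
| Theorem 4.4 | A second tail bound, truncation and threshold | The same estimate |
| Theorem 4.5 | Pushforward lemma, distribution functions, matching of excess and missing mass, recombination over labels | One subtraction |

**Contributions** (a) We show that all message laws in the model are exactly time-invariant when the initial feature laws are. (b) Without that assumption, we prove (1) and the three theorems behind it by a shorter, self-contained argument. (c) We resolve an ambiguity in the original proof, which uses an infinite time set but takes a minimum over it as if it were finite.

## 2 Related Work

### 2.1 Graph Neural Networks

Networks such as GCN (Kipf & Welling, 2017) alternate neighborhood averaging with a node-wise map. M. Park et al. (2026) bound Wasserstein distances between the resulting representations as a function of depth, using the spectrum of the normalized adjacency matrix. Their bounds concern empirical measures on a fixed graph, whereas (1) concerns laws indexed by label and time.

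### 2.2 Domain Adaptation

For Lipschitz losses, the Wasserstein-1 distance controls the effect of a distribution shift on the risk (Redko et al., 2017; Shen et al., 2018). We use the form

$$
W_1(\mu,\mu')=\sup_{\varphi\ 1\text{-Lipschitz}}\int\varphi\,d(\mu-\mu').
$$

On the real line, integration by parts identifies this with the formula $\int|F_\mu-F_{\mu'}|$ used in IMPaCT.

### 2.3 Prior Studies

We know of no proof of (1) other than the original one. PMP, its model and the counting identity in Lemma 1 below come from IMPaCT. A total variation factor also appears in passing in its equation (76). STAMP (J. Y. Park et al., 2024, revised version) retains the PMP weights under the name STAMP-mag. Its Theorem 4.1 bounds $W_1$ through second moments about a common mean, for the first layer of a different operator. Our Theorem 4.2 rests on the same standard idea.

Contraction of oscillations by a stochastic matrix goes back to Dobrushin (1956) and Hajnal (1958). Lemma 1 is the lumpability condition of Kemeny & Snell (1960). For finite matrices satisfying that condition, Han et al. (2012) and Shang (2015) study contraction within clusters, which is the closest precedent for Theorem 4.3. We claim no novelty for these devices. Our contribution is to reduce the PMP bound to them, and we prove everything we use.

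## 3 Method Explanation

### 3.1 Motivation of Our Proof

Under PMP, the label of a weighted random neighbor has the same law at every target time. Hence any function of that label cancels when two target times are compared. After subtracting a suitable such function, we only have to compare two averages of numbers that lie in a short interval.

### 3.2 Problem Setting

Let $\mathbf Y$ be a finite label set and $\mathbf T=\{\dots,t_{\max}-1,t_{\max}\}$. Test nodes have time $t_{\max}$, and training nodes have earlier times. For label $y$ and time $t$, write $\mathcal P_{yt}$ for the law of a neighbor's label and time. Write $m^{(k)}_{yt}$ and $x^{(k)}_{yt}$ for the laws of the scalar message and representation at layer $k$. IMPaCT makes three assumptions.

- *Assumption 1:* $P_{te}(Y)=P_{tr}(Y)$.
- *Assumption 2:* $x^{(0)}_{yt}$ does not depend on $t$.
- *Assumption 3:* $\mathcal P_{yt}(\tilde y,\tilde t)=f(y,t)\,g(y,\tilde y,|\tilde t-t|)$.

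IMPaCT explains Assumption 2 node by node, as above, but displays the weaker pooled identity $P_{te}(X|Y)=P_{tr}(X|Y)$. Our general proof in Section 4.2 needs neither form. Assumption 3 is in force throughout.

Set $w_t(\tilde t)=1$ if $0<|\tilde t-t|\le t_{\max}-t$, and $w_t(\tilde t)=2$ otherwise. The PMP weights $\lambda_{yt}$ are the probability distribution on $\mathbf Y\times\mathbf T$ proportional to $w_t(\tilde t)\mathcal P_{yt}(\tilde y,\tilde t)$. The model of IMPaCT (its Appendix A.7) is

$$
m^{(k+1)}_{yt}=\sum_{\tilde y,\tilde t}\lambda_{yt}(\tilde y,\tilde t)\,x^{(k)}_{\tilde y\tilde t}\quad(k\ge0),
\qquad
x^{(k)}_{yt}=f^{(k)}_*m^{(k)}_{yt}\quad(k\ge1), \tag{2}
$$

where $f^{(k)}_*$ is the pushforward by a $G$-Lipschitz map. We keep the conditions of the original analysis. For all $y$, $t$, $k\ge1$ and $M\sim m^{(k)}_{yt}$:

1. $|M|\le C$ almost surely, and $\operatorname{var}(M)\le V$.
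2. $\mathbb EM$ does not depend on $t$.
3. $P(|M-\mathbb EM|>u)\le2e^{-u^2/(2\tau^2)}$ for $u>0$. When sub-Gaussianity is not assumed, take $\tau=\infty$.
4. All weights $\lambda_{yt}(\tilde y,\tilde t)$ are positive, as stated after equation (85) of IMPaCT.

### 3.3 Outline of the Proof

Define the temporal shift at layer $k$ by

$$
D_k=\sup_{y\in\mathbf Y,\ t,t'\in\mathbf T}W_1\big(m^{(k)}_{yt},m^{(k)}_{yt'}\big).
$$

Let $\mathbf S\subset\mathbf T$ be the finite set of timestamps carried by the nodes of the graph. Infinite $\mathbf S$ is treated in Section 5. The result to be proved has three parts, for all $y\in\mathbf Y$ and $t,t'\in\mathbf S$.

- **(I)** $D_k=\mathcal O(C^{1/3}V^{1/3})$ and $D_k=\mathcal O(\tau\sqrt{\log C})$. These are IMPaCT Theorems 4.3 and 4.4.
- **(II)** If $D_k\le W$, then $W_1(m^{(k+1)}_{yt},m^{(k+1)}_{yt'})\le GW/G^{(k)}$. This is IMPaCT Theorem 4.5.
- **(III)** $W_1(m^{(K)}_{yt},m^{(K)}_{yt'})$ is bounded by (1). This is IMPaCT Corollary 4.5.1.

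As in the original proof, the connectivity and the set of timestamps are fixed, and $G^{(k)}>1$ then depends only on $k$. Theorem 4.2 gives (I). Theorem 4.3 then gives (II) and (III).

## 4 Theoretical Analysis of PMP

### 4.1 Exact Invariance

**Lemma 1.** *The sum $\rho_{y\tilde y}=\sum_{\tilde t}\lambda_{yt}(\tilde y,\tilde t)$ does not depend on $t$.*

**Theorem 4.1.** *Under Assumption 2, $D_k=0$ for every $k\ge1$.*

**Sketch of proof** By Lemma 1, mixing laws that depend only on the label produces laws that depend only on the label. Appendices A.1 and A.2 give the complete proofs.

Under Assumption 2, this already proves (I)–(III) at all times in $\mathbf T$, with any constants $G^{(k)}>1$.

### 4.2 The Bound in Multi-Layer GNNs

We now drop Assumption 2. Let $\sigma_k^2$ be the supremum of the variances of the laws $m^{(k)}_{yt}$.

**Theorem 4.2.** $D_k\le\sqrt2\,\sigma_k\le\sqrt2\,\min\{C^{1/3}V^{1/3},\,2\tau\}$.

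**Sketch of proof** Apply Cauchy–Schwarz to the difference of two independent messages. See Appendix A.3.

This proves (I). It also improves the explicit bounds in the original proof, which are $3(4CV)^{1/3}$ and $(8\tau^2\log C)^{1/2}+4$. For the second comparison, use $D_k\le\sqrt8\,\tau$ when $C\ge e$, and $D_k\le\sqrt2\,C<4$ when $1\le C<e$.

Regard $\lambda$ as a stochastic matrix on $\mathbf Y\times\mathbf T$, and let $\lambda^n_{yt}$ be row $(y,t)$ of its $n$-th power. With $a_+=\max\{a,0\}$, put

$$
\theta_n=\sup_{y\in\mathbf Y,\ t,t'\in\mathbf S}\ \sum_{\tilde y,\tilde t}\big(\lambda^n_{yt}(\tilde y,\tilde t)-\lambda^n_{yt'}(\tilde y,\tilde t)\big)_+\ \in[0,1].
$$

**Theorem 4.3.** *For $k\ge1$, $n\ge0$, $y\in\mathbf Y$ and $t,t'\in\mathbf S$,*

$$
W_1\big(m^{(k+n)}_{yt},m^{(k+n)}_{yt'}\big)\le\theta_n\,G^n D_k. \tag{3}
$$

*Moreover, $\theta_{n+1}<\theta_n$ unless both are zero.*

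**Sketch of proof** Pull a test function back through $n$ layers, and subtract from its expectations their infimum within each label. See Appendix A.4.

**Corollary 4.3.1.** *There are constants $G^{(k)}>1$, depending only on $k$, $\lambda$ and $\mathbf S$, such that (II) holds and, for all $y\in\mathbf Y$ and $t,t'\in\mathbf S$,*

$$
W_1\big(m^{(K)}_{yt},m^{(K)}_{yt'}\big)\le\frac{G^{K-1}}{G^{(1)}\cdots G^{(K-1)}}\,\sqrt2\,\min\{C^{1/3}V^{1/3},\,2\tau\}. \tag{4}
$$

*If Assumption 1 holds and the loss is $L$-Lipschitz in the final message, then the train and test risks differ by at most $L$ times the right side of (4).*

This gives (III) and the generalization bound. The proof, in Appendix A.5, uses the equality of means only at the first layer.

## 5 The Role of the Time Set

The original proof derives its counting identity on the infinite set $\mathbf T$, then treats a minimum of positive numbers over $t,t'\in\mathbf T$ as positive. Distinguishing $\mathbf S$ from $\mathbf T$ justifies both steps. Our argument also covers the two other possible readings, as far as they are true.

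**All times in the infinite set, $\mathbf S=\mathbf T$.** Theorems 4.1 and 4.2 and inequality (3) do not use finiteness. Since $\theta_n\le1$, statement (III) holds with $G^{(k)}=2^{2^{-k}}$, whose product is at most $2$ and is absorbed by the $\mathcal O$. Statement (II) holds under Assumption 2. Without Assumption 2 it holds with $G^{(k)}=1$.

**A finite set $\mathbf T=\mathbf S$.** We use the shape of $\mathbf T$ only in Lemma 1. Every result therefore holds for finite $\mathbf T$ whenever the conclusion of that lemma does, an identity the original proof also needs (its equation (86)). Iterating (3) with $n=1$ then gives

$$
D_K\le(\theta_1G)^{K-1}\sqrt{2V},\qquad\theta_1<1.
$$

Neither qualification can be removed.

**Theorem 5.1.** *There are models satisfying Assumptions 1 and 3 and conditions 1–4, with $G=1$, in which:*

*(a) $\mathbf T$ is infinite, the pooled form of Assumption 2 holds, and $D_k=1$ for all $k$;*

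*(b) $\mathbf T=\{0,1\}$, Assumption 2 holds, and $D_2>D_1$.*

The examples are in Appendix A.6. They play no part in the proof of the bound.

## 6 Conclusions

The Wasserstein bound for PMP follows from a variance estimate and the cancellation of functions of the label. The argument needs no truncation, threshold optimization or rearrangement of distribution functions. When the initial feature laws are time-invariant, the same cancellation makes the distance zero.

**Limitations.** Like the original bound, our multi-layer results concern the model (2). A mixture is the law of one randomly chosen neighbor's representation, which generally differs from the law of an average over several neighbors. Theorem 4.1 therefore does not make the second moment corrections of IMPaCT unnecessary in practice, and we do not analyze them. Theorem 4.2 does not use (2), so it also applies to averaged messages with equal means.

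## References

Anonymous. IMPaCT GNN: Imposing invariance with Message Passing in Chronological split Temporal Graphs. Manuscript under double-blind review, n.d.

R. L. Dobrushin. Central limit theorem for nonstationary Markov chains. I. *Theory of Probability and Its Applications*, 1(1):65–80, 1956.

J. Hajnal. Weak ergodicity in non-homogeneous Markov chains. *Proceedings of the Cambridge Philosophical Society*, 54:233–246, 1958.

Yujuan Han, Wenlian Lu, and Tianping Chen. Cluster consensus in discrete-time networks of multi-agents with inter-cluster nonidentical inputs. arXiv:1201.2803, 2012.

John G. Kemeny and J. Laurie Snell. *Finite Markov Chains*. Van Nostrand, 1960.

Thomas N. Kipf and Max Welling. Semi-supervised classification with graph convolutional networks. In *ICLR*, 2017.

Joo Young Park, Sejun Park, and Hyunwoo Park. STAMP: Symmetric Temporal Averaging Message Passing for Domain Adaptation in Chronologically Split Graphs. arXiv:2411.10957, first posted 2024, revised version.

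MoonJeong Park, Seungbeom Lee, Kyungmin Kim, Jaeseung Heo, Seunghyuk Cho, Shouheng Li, Sangdon Park, and Dongwoo Kim. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.

Ievgen Redko, Amaury Habrard, and Marc Sebban. Theoretical analysis of domain adaptation with optimal transport. In *ECML PKDD*, pp. 737–753, 2017.

Yilun Shang. A combinatorial necessary and sufficient condition for cluster consensus. arXiv:1509.01123, 2015.

Jian Shen, Yanru Qu, Weinan Zhang, and Yong Yu. Wasserstein distance guided representation learning for domain adaptation. In *AAAI*, 2018.

## A Appendix

### A.1 Proof of Lemma 1

For each $\Delta\ge0$, the set $\mathbf T$ contains either two times at distance $\Delta$ from $t$, each of weight $1$, or one such time, of weight $2$. Hence

$$
\sum_{\tilde t}w_t(\tilde t)\mathcal P_{yt}(\tilde y,\tilde t)=2f(y,t)\sum_{\Delta\ge0}g(y,\tilde y,\Delta).
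$$

Normalizing over $\tilde y$ cancels $2f(y,t)$, the only factor that involves $t$. ∎

### A.2 Proof of Theorem 4.1

If $x^{(k)}_{yt}=x^{(k)}_y$ for all $y,t$, then $m^{(k+1)}_{yt}=\sum_{\tilde y}\rho_{y\tilde y}x^{(k)}_{\tilde y}$ is independent of $t$, and so is its pushforward $x^{(k+1)}_{yt}$. Assumption 2 starts the induction. ∎

### A.3 Proof of Theorem 4.2

Take independent $M\sim m^{(k)}_{yt}$ and $M'\sim m^{(k)}_{yt'}$. Their means agree, so for every 1-Lipschitz $\varphi$,

$$
\mathbb E[\varphi(M)-\varphi(M')]\le\mathbb E|M-M'|\le\sqrt{\operatorname{var}(M)+\operatorname{var}(M')}\le\sqrt2\,\sigma_k.
$$

Since $\sigma_k\le C$ and $\sigma_k^2\le V$, we have $\sigma_k^3\le CV$. Integrating the tail bound gives $\sigma_k^2\le\int_0^\infty2e^{-s/(2\tau^2)}\,ds=4\tau^2$. ∎

### A.4 Proof of Theorem 4.3

Let $\varphi$ be 1-Lipschitz, and define

$$
h(y,t)=\int\varphi\circ f^{(k+n-1)}\circ\cdots\circ f^{(k)}\,dm^{(k)}_{yt},\qquad c(y)=\inf_{t\in\mathbf T}h(y,t).
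$$

Both functions are bounded because the messages are. The integrand is $G^n$-Lipschitz, so $0\le h-c\le G^nD_k$.

Applying (2) $n$ times gives $\int\varphi\,dm^{(k+n)}_{yt}=(\lambda^nh)(y,t)$. By Lemma 1, $\lambda$ maps functions of the label to functions of the label, so $(\lambda^nc)(y,t)=(\lambda^nc)(y,t')$. Therefore

$$
\int\varphi\,d\big(m^{(k+n)}_{yt}-m^{(k+n)}_{yt'}\big)=\sum_{\mathbf Y\times\mathbf T}\big(\lambda^n_{yt}-\lambda^n_{yt'}\big)(h-c)\le\theta_n\,G^nD_k,
$$

where the last step discards the negative terms. This proves (3).

For strictness, let $\nu=\lambda^n_{yt}-\lambda^n_{yt'}$. Its entries sum to zero, so $\sum\nu_+=\frac12\|\nu\|_1$. Passing from $n$ to $n+1$ replaces $\nu$ by $\nu\lambda$. If $\nu\ne0$, it has entries of both signs, and positivity of $\lambda$ gives $|\nu\lambda|<|\nu|\lambda$ in every coordinate. Summing gives $\|\nu\lambda\|_1<\|\nu\|_1$. If $\nu=0$, then $\nu\lambda=0$. Now take the maximum over the finitely many triples $(y,t,t')$. ∎

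### A.5 Proof of Corollary 4.3.1

By the strictness in Theorem 4.3, we can choose $G^{(k)}>1$ with $G^{(k)}\theta_1\le1$ and $G^{(k)}\theta_k\le\theta_{k-1}$. The first inequality and (3) with $n=1$ give (II). The second gives $\theta_{K-1}\le1/(G^{(1)}\cdots G^{(K-1)})$. Then (3) with $k=1$ and $n=K-1$, together with Theorem 4.2, gives (4).

Let $\ell(\cdot,y)$ be the loss as a function of the final message. By Assumption 1,

$$
R_{te}-R_{tr}=\sum_{y\in\mathbf Y,\ t\in\mathbf S}P_{tr}(y,t)\int\ell(\cdot,y)\,d\big(m^{(K)}_{yt_{\max}}-m^{(K)}_{yt}\big).
$$

Each integral is at most $L$ times the right side of (4) in absolute value. ∎

### A.6 Proof of Theorem 5.1

For $p\in[0,1]$, let $\beta_p=(1-p)\delta_0+\frac p2(\delta_{-1}+\delta_1)$. These laws have mean zero and satisfy conditions 1–3 with $C=V=\tau=1$. We have

$$
\int\varphi\,d(\beta_p-\beta_q)=(p-q)\Big(\tfrac{\varphi(1)+\varphi(-1)}2-\varphi(0)\Big),
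$$

so $W_1(\beta_p,\beta_q)=|p-q|$, attained at $\varphi(x)=\pm|x|$.

Take labels uniform at every time, every $f^{(k)}$ equal to the identity, and $x^{(0)}_{yt}=\beta_{p(y,t)}$. Then $m^{(k)}_{yt}=\beta_{(\lambda^kp)(y,t)}$.

**(a)** Use one label and $g(\Delta)=2^{-\Delta}$. On the training times, let $p$ take values in $\{0,1\}$, with arbitrarily long runs of each value. Let $p(t_{\max})$ be the mean of $p$ under the training distribution, so that the pooled form of Assumption 2 holds.

By the count in Appendix A.1, a step of the Markov chain $\lambda$ has length $\Delta$ with probability $2^{-\Delta-1}$, so its mean length is $1$. If $p$ is constant on $[t-r,t+r]$, Markov's inequality gives $|(\lambda^kp)(t)-p(t)|\le k/r$. Thus $\lambda^kp$ has infimum $0$ and supremum $1$, and $D_k=1$.

**(b)** Let $\mathbf Y=\{-1,1\}$ and $\mathbf T=\{0,1\}$. Set $g(y,y,0)=7$, and let all other values of $g$ be $1$. Up to normalization, the weights at the target's own time are $14$ for the same label and $2$ for the other label. At the other time, both labels have weight $1$ if $t=0$, and weight $2$ if $t=1$.

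On functions of the form $\frac12+y\,u_t$, the matrix $\lambda$ therefore multiplies $u_0$ by $12/18$ and $u_1$ by $12/20$. Start from $p(y,t)=(1+y)/2$, which satisfies Assumption 2. Then

$$
D_k=\tfrac12\big((2/3)^k-(3/5)^k\big),
$$

so $D_1=1/30$ and $D_2=\frac{19}{15}D_1>D_1$. ∎
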